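# OPTIMAL LATTICE DECOMPOSITIONS OF DENSITIES WITH OPEN SUPPORT: A TOPOLOGICAL CRITERION AND THE EFFECT OF LINEAR MIXING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lin showed that every function on ℝⁿ has an optimal decomposition into a sum of functions of subsets of its variables. A log-density is defined only where the density is positive, and there the result can fail. We characterize the open sets on which it holds by the cohomology of spaces glued from their coordinate projections. On these sets the summands can be chosen as smooth as the function. The result holds in every linear frame if every line meeting the convex hull of the set meets the set. For bounded open sets this condition is also necessary, after passing to the closure.

## 1. INTRODUCTION

Many sources met in ICA are bounded. Once they are mixed, or allowed to interact, their joint density lives on a region which is not a product. Lin [1] described interactions by antichains of subsets of the variables. He proved that two decompositions of a log-density can be combined into their meet, so that one decomposition is optimal. His proof evaluates the function at the vertices of hypercubes, and on a general region some of these vertices are missing.

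On which supports does every density still have an optimal interaction structure? And since ICA does not know the coordinates in advance, on which supports is this true in every linear frame?

For product sets, see also Sergeant-Perthuis [2] and Kuo et al. [3]. For finite supports, the first question can be read off from Garsia's description of Cohen–Macaulay complexes by subspace arrangements (see [4, 5], together with [6]). For continuous densities the closest result we know is that of Peters [7]. He characterized one instance of the meet theorem, the intersection property of conditional independence, by a connectedness condition on the support. Fink [8] treats the discrete case. Whether a smooth sum has smooth summands has been studied for ridge functions (see e.g. Pinkus [9]; Aliev and Ismailov [10]).

We prove three results for open supports in ℝⁿ, n ≥ 2.

- In a fixed frame, optimal decompositions always exist if and only if certain cohomology groups, computed in the ordinary topology, vanish (Theorem 5.3). In two variables this is Peters' condition. In more variables connectedness is not enough.
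- On such supports, a Borel or $C^r$ function with any decomposition has one of the same shape with Borel or $C^r$ summands (Theorem 5.1).
- Over all frames the answer becomes elementary. Call a set *opaque* if every line meeting its convex hull meets the set. An opaque support has optimal decompositions in every frame. A bounded support whose closure is not opaque fails in an open set of frames (Theorem 6.1).

The paper is arranged as follows. Section two fixes the notation, and section three collects known algebra in the form we need. Section four contains the main technical step, which applies Lin's hypercubes to germs of functions. Section five gives the results for a fixed frame. Section six treats linear transformations, and derives a sharp threshold in the level of bounded noise.

## 2. DECOMPOSITIONS ON A SUPPORT

Let $S=\{1,\dots,n\}$ and let $\Omega\subseteq\mathbb R^S$ be nonempty. For $a\subseteq S$, write $x_a=(x_i)_{i\in a}$. The *shadow* of $\Omega$ on $a$ is
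$$\Omega_a=\{x_a: x\in\Omega\},$$
so $\Omega_\emptyset$ is a point. For $b\subseteq S$ and $z\in\Omega_b$, the *slice* at $z$ is
$$\Omega^z=\{y\in\mathbb R^{S-b}:(z,y)\in\Omega\},$$
and we say that it has dimension $n-|b|$. Thus shadows support marginals and slices support conditionals. The set $\Omega$ is both a shadow and a slice of itself, and the others are called *proper*. The two operations commute: $(\Omega_c)^z=(\Omega^z)_{c-b}$ for $b\subseteq c$.

We identify an antichain $A$ with the order ideal it generates, so that $A\wedge B=A\cap B$. Let $\mathcal F_a$ be the space of real functions on $\Omega$ that depend only on $x_a$. We identify it with the space of all real functions on $\Omega_a$. Put
$$\mathcal F_A=\sum_{a\in A}\mathcal F_a .$$
As in [1], the summands are arbitrary and all identities hold pointwise. In the probabilistic setting, $\Omega=\{p>0\}$ and $f=\log p$. The indicator of $\Omega$ is not required to factor.

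**Definition 2.1** *The set $\Omega$ is admissible if $\mathcal F_A\cap\mathcal F_B=\mathcal F_{A\wedge B}$ for all $A,B$.*

Since the lattice is finite, this says that every $f$ on $\Omega$ has an *optimal decomposition*, that is, a least $A$ with $f\in\mathcal F_A$.

The set $(-1,0)^2\cup(0,1)^2$ is not admissible. On it, the sign of $x_1$ is a nonconstant function of $x_1$ alone and also of $x_2$ alone.

## 3. THE COMPLEX OF A SUPPORT

Let $(V_a)_{a\subseteq S}$ be an increasing family of subspaces of a vector space, and put $V_A=\sum_{a\in A}V_a$. For $c\subseteq S$ define a complex $D_c$ by
$$D_c^k=\bigoplus_{a\subseteq c,\ |a|=k}V_a,\qquad (\delta v)_a=\sum_{i\in a}(-1)^{\#\{j\in a:\,j<i\}}\,v_{a-i}. \tag{1}$$
Reordering $S$ gives an isomorphic complex.

The two lemmas of this section are essentially known. For the first, compare [4, 5, 6]. For finite sets, the second is the rank-selection criterion for Cohen–Macaulay complexes (see [11]). We include proofs because our sets are infinite.

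**Lemma 3.1** *We have $V_A\cap V_B=V_{A\wedge B}$ for all $A,B$ if and only if each $D_c$ has zero cohomology in degrees below $|c|$.*

Proof. Choose a complement $W_b$ of $\sum_{b'\subsetneq b}V_{b'}$ in $V_b$. Then $V_a=\sum_{b\subseteq a}W_b$. We show that each condition is equivalent to the sum of all the $W_b$ being direct.

Suppose the sum is direct. Then $V_A=\bigoplus_{b\in A}W_b$, which gives the first condition. Also, $D_c$ is the direct sum over $b\subseteq c$ of complexes with one copy of $W_b$ for each $a$ between $b$ and $c$. Each is a shifted augmented cochain complex of the simplex on $c-b$. It is acyclic unless $b=c$, when it lies in degree $|c|$. This gives the second condition.

Assume the first condition, and let $\sum w_b=0$ be a nontrivial relation with $w_b\in W_b$. Take $c$ maximal with $w_c\ne0$, and let $B=\{b: c\not\subseteq b\}$. Then $w_c\in V_c\cap V_B=\sum_{b\subsetneq c}V_b$, contrary to the choice of $W_c$.

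Assume the second condition, and take $c$ minimal such that there is a nontrivial relation $w=(w_b)_{b\subseteq c}$. Then $w_c=0$. Form the complex $\tilde D$ by (1) from the external sums $\bigoplus_{b\subseteq a}W_b$. By minimality, $\tilde D\to D_c$ is an isomorphism in degrees below $|c|$. Since $w_c=0$, we have $w=\delta u$ in $\tilde D$. The image of $u$ in $D_c$ is a cocycle of degree $|c|-1$, hence a coboundary. So $u$ is a coboundary and $w=0$, a contradiction. ∎

Write $D(\Omega)$ for the complex $D_S$ of the family $(\mathcal F_a)$, and $H^k(\Omega)$ for its cohomology. Call a nonempty subset of $\mathbb R^m$ *exact* if its groups $H^k$ vanish for $k<m$. This is automatic when $m\le1$.

**Lemma 3.2** *The following are equivalent: $\Omega$ is admissible; all its shadows are exact; all its slices are exact.*

Proof. The first two are equivalent by Lemma 3.1. Fix $i\in S$. The terms of $D(\Omega)$ with $i\in a$ form a subcomplex, which is the product of the $D(\Omega^t)$, $t\in\Omega_{\{i\}}$, shifted by one degree. The quotient is $D(\Omega_{S-i})$. So there are exact sequences
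$$H^j(\Omega)\to H^j(\Omega_{S-i})\to\prod_t H^j(\Omega^t)\to H^{j+1}(\Omega).$$
If $\Omega$ is exact, the outer terms vanish for $j<n-1$. In that case $\Omega_{S-i}$ is exact if and only if every $\Omega^t$ is.

If all shadows of $\Omega$ are exact, apply this to each $\Omega_c$ with $i\in c$. It follows that all shadows of $\Omega^t$ are exact, and iterating reaches every slice. If all slices are exact, apply it to each slice in which $x_i$ is free. It follows that all slices of $\Omega_{S-i}$ are exact, and iterating reaches every shadow. ∎

The complex $D(\Omega)$ is the dual of a chain complex $L$, where $L_k$ has as basis the points of the shadows $\Omega_a$ with $|a|=k$. Functions with values in a vector space $I$ give the complex $\mathrm{Hom}(L,I)$, whose cohomology is $\mathrm{Hom}(H_k(L),I)$. Hence an exact set remains exact for vector-valued functions.

## 4. HYPERCUBES ON GERMS

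Lemma 3.2 treats $\Omega$ as an uncountable collection of unrelated points. We now bring in its topology. Near a point of an open set all small hypercubes are available, and we use this to compare different kinds of functions.

**Definition 4.1** *A system $\mathcal G$ assigns a $C^\infty(U)$-module $\mathcal G(U)$ to each open subset $U$ of each Euclidean space. To each smooth map $\phi:U\to V$ it assigns a linear pullback $\phi^*:\mathcal G(V)\to\mathcal G(U)$. We require that pullback be functorial, that $\phi^*(hg)=(h\circ\phi)\,\phi^*g$ for smooth $h$, and that $\mathcal G$ be a sheaf on each $U$. The system is reduced if $\mathcal G(\mathbb R^0)=0$.*

Examples are the system $\mathcal F$ of all real functions, the Borel functions, the $C^r$ functions, and the smooth $q$-forms $\mathcal E^q$. The last is reduced for $q\geq1$.

For open $\Omega$, define $D(\Omega;\mathcal G)$ by (1), using the spaces $\mathcal G(\Omega_a)$ and pullback along the projections. Denote its cohomology by $H^k(\Omega;\mathcal G)$.

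**Lemma 4.2** *If $\mathcal G'$ is a subsystem of $\mathcal G$, then $U\mapsto\mathcal G(U)/\mathcal G'(U)$ is a system.*

Proof. Only the sheaf property needs checking. A section of $\mathcal G$ which lies locally in $\mathcal G'$ lies in $\mathcal G'$. Suppose that sections $g_\alpha$ on an open cover $(U_\alpha)$ agree modulo $\mathcal G'$ on overlaps. Take a subordinate smooth partition of unity $(\psi_\alpha)$ and put $g=\sum\psi_\alpha g_\alpha$. On $U_\beta$ we have $g-g_\beta=\sum\psi_\alpha(g_\alpha-g_\beta)\in\mathcal G'(U_\beta)$. ∎

For $x\in\mathbb R^a$, let $\mathcal G_x$ be the space of germs at $x$. For $i\in a$, let $P_i$ be the pullback on $\mathcal G_x$ along the map that resets the $i$th coordinate to $x_i$. The $P_i$ are commuting idempotents. Put
$$I_x=\{g\in\mathcal G_x: P_ig=0\text{ for all }i\in a\}.$$
When $a=\emptyset$ this is $\mathcal G(\mathbb R^0)$. The projection onto $I_x$ is $\prod_i(1-P_i)$, which is Lin's alternating sum over a hypercube. The next lemma is the anchored decomposition of [1, 3], written for germs.

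**Lemma 4.3** *For $x\in\mathbb R^a$, pullback along the projections $\mathbb R^a\to\mathbb R^b$ gives an isomorphism*
$$\bigoplus_{b\subseteq a}I_{x_b}\ \cong\ \mathcal G_x .$$

Proof. The space $\mathcal G_x$ is the direct sum of the images of the idempotents
$$\prod_{i\in b}(1-P_i)\prod_{i\in a-b}P_i,\qquad b\subseteq a .$$
Let $\pi:\mathbb R^a\to\mathbb R^b$ be the projection, and let $\iota:\mathbb R^b\to\mathbb R^a$ insert the coordinates $x_{a-b}$. Then $\iota^*\pi^*=1$ and $\pi^*\iota^*=\prod_{i\in a-b}P_i$. So $\pi^*$ maps $\mathcal G_{x_b}$ isomorphically onto the image of this product. It also commutes with $P_i$ for $i\in b$. Hence it maps $I_{x_b}$ isomorphically onto the summand indexed by $b$. ∎

**Theorem 4.4** *Let $\Omega\subseteq\mathbb R^n$ be open, with all proper slices exact. Then $H^k(\Omega;\mathcal G)=0$ for every reduced system $\mathcal G$ and every $k<n$.*

Proof. We use Godement's embedding into discontinuous sections [12]. Put
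$$\hat{\mathcal G}(U)=\prod_{x\in U}\mathcal G_x,\qquad(\phi^*s)(x)=\phi^*\big(s(\phi(x))\big).$$
This is a reduced system containing $\mathcal G$. By Lemma 4.3,
$$\hat{\mathcal G}(\Omega_a)=\prod_{x\in\Omega_a}\bigoplus_{b\subseteq a}I_{x_b}
=\bigoplus_{b\subseteq a}\ \prod_{z\in\Omega_b}\{\text{functions }(\Omega^z)_{a-b}\to I_z\}.$$
These identifications commute with pullback along projections, because a composite of projections is a projection. Therefore $D(\Omega;\hat{\mathcal G})$ is the product, over all $b\subseteq S$ and $z\in\Omega_b$, of the complexes of $I_z$-valued functions for the slices $\Omega^z$, each shifted up by $|b|$ degrees.

The factor with $b=\emptyset$ is zero, since $\mathcal G$ is reduced. Every other factor belongs to an exact slice of dimension $n-|b|$, so after the shift it has no cohomology below degree $n$. Thus $H^k(\Omega;\hat{\mathcal G})=0$ for $k<n$.

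We now induct on $k$, for all reduced systems at once. There is nothing to prove for $k<0$. By Lemma 4.2, $\hat{\mathcal G}/\mathcal G$ is a reduced system. For $k<n$, both ends of the exact sequence
$$H^{k-1}(\Omega;\hat{\mathcal G}/\mathcal G)\to H^k(\Omega;\mathcal G)\to H^k(\Omega;\hat{\mathcal G})$$
therefore vanish. ∎

## 5. FUNCTIONAL DECOMPOSITION IN A FIXED FRAME

Let $\mathcal R$ be the system of Borel functions, or of $C^r$ functions for some $0\le r\le\infty$. The quotient $\mathcal F/\mathcal R$ is reduced, because every function on a point belongs to $\mathcal R$.

**Theorem 5.1** *Let $\Omega$ be open with all proper slices exact, for instance open and admissible. If $f\in\mathcal F_A$ is of class $\mathcal R$, then*
$$f(x)=\sum_{a\in A}h_a(x_a)\qquad\text{with }h_a\in\mathcal R(\Omega_a).$$

Proof. Put $Q_a=\mathcal F(\Omega_a)/\mathcal R(\Omega_a)$. The projection $\Omega\to\Omega_a$ has a smooth section near every point of $\Omega_a$. So a function on $\Omega_a$ is of class $\mathcal R$ whenever its pullback is, and the $Q_a$ form an increasing family of subspaces of $Q_S$.

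By Lemma 3.2, the proper slices of $\Omega$ have exact shadows. These shadows include all proper slices of each $\Omega_c$. Apply Theorem 4.4 to each $\Omega_c$ with the system $\mathcal F/\mathcal R$. Lemma 3.1 then gives $Q_B\cap Q_{B'}=Q_{B\wedge B'}$ for all $B,B'$.

We induct on the size of the ideal $A$, the empty case being trivial. Let $c$ be maximal in $A$, and put $A'=A-\{c\}$. Write $f=g+g'$ with $g\in\mathcal F_c$ and $g'\in\mathcal F_{A'}$. Since $f$ is zero in $Q_S$, the class of $g$ lies in
$$Q_c\cap Q_{A'}=\sum_{b\subsetneq c}Q_b .$$
So $g$ differs from some $h_c\in\mathcal R(\Omega_c)$ by an element of $\mathcal F_{A'}$. The function $f-h_c$ lies in $\mathcal F_{A'}$ and is of class $\mathcal R$, and the induction applies. ∎

**Definition 5.2** *For nonempty $a\subseteq S$, let $\Delta_a$ be the simplex with vertex set $a$. The space $J(\Omega)$ is obtained from the disjoint union of the products $\Delta_a\times\Omega_a$, with their Euclidean topologies, by identifying $(\lambda,x)$ with $(\lambda,x_b)$ whenever $\lambda$ lies in a face $\Delta_b$ of $\Delta_a$.*

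For $n=2$, this is the cylinder $\Omega\times[0,1]$ with its ends collapsed onto the two shadows. We can now state the criterion. Below, $\tilde H^j$ is reduced singular cohomology with real coefficients.

**Theorem 5.3** *A nonempty open set $\Omega\subseteq\mathbb R^n$ is admissible if and only if every slice $\Sigma$ of dimension $m\ge2$, including $\Omega$ itself, satisfies*
$$\tilde H^j(J(\Sigma))=0\qquad\text{for }0\le j\le m-2. \tag{2}$$
*If (2) fails, some slice carries a $C^\infty$ function with no optimal decomposition.*

The proof rests on a comparison of the discrete and Euclidean pictures.

**Lemma 5.4** *Let $\Omega\subseteq\mathbb R^n$ be open, with all proper slices exact. Then for $k<n$,*
$$H^k(\Omega)\cong H^k(\Omega;C^\infty)\cong\tilde H^{k-1}(J(\Omega)).$$

Proof. By Theorem 4.4, the complex $D(\Omega;\mathcal F/C^\infty)$ has no cohomology below degree $n$. The long exact sequence gives the first isomorphism.

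For the second we use the simplicial de Rham theorem ([13]; [14, Chapters 5 and 6]). Let $X_0,X_1,\dots$ be manifolds with smooth face maps satisfying the simplicial identities, and glue the products $\Delta^p\times X_p$ along the face maps alone. The theorem says that the real cohomology of this space is the total cohomology of the double complex $\mathcal E^q(X_p)$.

Taking $X_p=\bigsqcup_{|a|=p+1}\Omega_a$ gives the space $J(\Omega)$. After shifting by one degree and adjoining the constants, we find that the double complex
$$T^{k,q}=\bigoplus_{|a|=k}\mathcal E^q(\Omega_a),\qquad 0\le k,q\le n,$$
has total cohomology
$$H^l(T)\cong\tilde H^{l-1}(J(\Omega)). \tag{3}$$
This holds for every nonempty open set.

The rows $q\ge1$ form a subcomplex $N$, with quotient $D(\Omega;C^\infty)$. Each of these rows comes from a reduced system, so by Theorem 4.4 it has cohomology only at $k=n$. That position has total degree at least $n+1$. Hence $H^l(N)=0$ for $l\le n$, and $H^l(T)\cong H^l(\Omega;C^\infty)$ for $l<n$. ∎

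Proof of Theorem 5.3. If $\Omega$ is admissible, all slices are exact by Lemma 3.2. Applying Lemma 5.4 to each slice gives (2). Conversely, if (2) holds, Lemma 5.4 shows by induction on the dimension that every slice is exact. So $\Omega$ is admissible.

If (2) fails, take a slice $\Sigma$ of least dimension $m$ which is not exact. By Lemma 5.4, $H^k(\Sigma;C^\infty)\ne0$ for some $k<m$. Apply Lemma 3.1 to $V_a=C^\infty(\Sigma_a)$. It gives a smooth $f\in V_A\cap V_B$ with $f\notin V_{A\wedge B}$. The proper slices of $\Sigma$ are exact, so Theorem 5.1 shows that $f\notin\mathcal F_{A\wedge B}$. ∎

**Corollary 5.5** *A nonempty open set $\Omega$ is admissible if every slice of every proper shadow is connected. In particular, it is admissible if the $n$ shadows $\Omega_{S-i}$ are convex, or if all its slices of dimension at least two are connected.*

Proof. A nonempty open set $U$ whose slices are all connected is contractible (compare the semi-monotone sets of [15]). Indeed, the projection deleting the last coordinate has intervals as fibres. A partition of unity gives it a continuous section, and $U$ deforms along the fibres onto this section. The image of the projection again has connected slices, and we induct.

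Let $\Sigma$ be a slice of $\Omega$ of dimension $m\ge2$. Its proper shadows are slices of proper shadows of $\Omega$, so they are contractible. In the double complex $T$ of $\Sigma$, take de Rham cohomology first. In the columns $k<m$ only the row $q=0$ survives. This row is the augmented cochain complex of a simplex, except that its last term $\mathbb R$ is enlarged to the locally constant functions on $\Sigma$. It is exact in degrees below $m$. So $H^l(T)=0$ for $l<m$, and (3) gives (2).

The first special case is immediate. For the second, a slice of positive dimension of a proper shadow is a projection of a slice of $\Omega$ of dimension at least two. ∎

For $n=2$, condition (2) says that any two components of $\Omega$ are linked by a chain of components, consecutive ones overlapping in one of the two shadows. This is the condition of Peters [7].

Higher cohomology cannot be omitted. Let $\Omega$ be the union of small equal open cubes centred at the points of $\{0,1\}^n$ other than $(0,\dots,0)$ and $(1,\dots,1)$. Shrinking the cubes deforms $J(\Omega)$ to the boundary of the cross-polytope with two opposite open facets removed. This is homotopy equivalent to a sphere of dimension $n-2$. A proper slice of dimension $m\geq 2$ gives a sphere or a ball of dimension $m-1$. So (2) fails only for $\Sigma=\Omega$ and $j=n-2$.

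For $n=3$, let $x,y,z$ be the rounded coordinates. On this set
$$xy=(x+z-xz)+(y-1-yz).$$
Thus $xy$ decomposes according to $\{x,y\}$ and according to $\{x,z\}\{y,z\}$. It does not decompose according to their meet $\{x\}\{y\}$, since all four values of $(x,y)$ occur.

## 6. LINEAR FRAMES AND INFORMATION PROPAGATION

Let $n\ge2$. A *frame* is an invertible $n\times n$ matrix $M$, and $\Omega$ is admissible in this frame if $M\Omega$ is admissible. Translations have no effect on admissibility.

Recall that a set $E$ is opaque if every line meeting its convex hull meets $E$ (see e.g. [16]). Linear maps commute with convex hulls. So $E$ is opaque exactly when $\rho E$ is convex for every linear surjection $\rho:\mathbb R^n\to\mathbb R^{n-1}$. Convex sets, spheres and spherical shells are opaque.

**Theorem 6.1** *Let $\Omega\subseteq\mathbb R^n$ be nonempty and open.*

*(a) If $\Omega$ is opaque, it is admissible in every frame.*

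*(b) If $\Omega$ is bounded and $\overline\Omega$ is not opaque, there is a nonempty open set of frames in each of which some smooth positive density on $\Omega$ has a logarithm with no optimal decomposition.*

Proof. In (a), the proper shadows of $M\Omega$ are convex, and Corollary 5.5 applies.

For (b), choose $\rho$ so that the compact set $\rho\overline\Omega$ is not convex. There are $p,q\in\overline\Omega$ such that a point between $\rho p$ and $\rho q$ lies outside $\rho\overline\Omega$. This persists under small changes, so we may take $p,q\in\Omega$. Translate so that the missing point is $0$. Choose linear coordinates $\rho=(u,z)$, with $u$ scalar and $z$ in $\mathbb R^{n-2}$, such that
$$z(p)=z(q)=0,\qquad u(p)<0<u(q).$$
By compactness there is $\eta>0$ such that $|u|\ge2\eta$ at every point of $\overline\Omega$ with $|z|\le2\eta$.

Consider linear maps $M=(y_1,y_2,w)$ close to the singular map $(u,u,z)$. All $M$ in some neighbourhood of it have the following two properties.

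1. The differences $y_1-u$, $y_2-u$ and $w-z$ have norm less than $\eta$ on $\overline\Omega$.
2. The plane $w=0$ contains points of $\Omega$ with $u<0$ and with $u>0$.

The first holds because $\Omega$ is bounded. For the second, let $R$ be a linear right inverse of $z$. The point $p-R(wR)^{-1}w(p)$ lies in the plane $w=0$ and tends to $p$ as $w\to z$. The same holds for $q$. The invertible maps in this neighbourhood form a nonempty open set. Fix one of them.

Choose a smooth $\theta$ equal to $0$ on $(-\infty,-\eta]$ and to $1$ on $[\eta,\infty)$. Choose a smooth $\chi$ supported in $|w|\le\eta$ with $\chi(0)=1$. When $n=2$, the variables $z,w$ are absent and $\chi=1$. At a point of $\Omega$ with $|w|\le\eta$ we have $|u|\ge2\eta$. There $y_1$ and $y_2$ both have the sign of $u$, and modulus at least $\eta$. Hence, throughout $\Omega$,
$$f:=\chi(w)\,\theta(y_1)=\chi(w)\,\theta(y_2).$$
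So $f$ is a function of $(y_1,w)$ and also of $(y_2,w)$. It is not a function of $w$, because it takes both values $0$ and $1$ on the plane $w=0$. Thus $f$ has no optimal decomposition. Both $f$ and $\Omega$ are bounded, so $e^f$ can be normalized to a density. ∎

Neither implication can be reversed. Two externally tangent open discs in the plane are not opaque. Yet their projections overlap in all directions but one, so they are admissible in every frame. The two squares of section two have an opaque closure and are not admissible. Boundedness is needed in (b), as two separated parallel strips show.

Bounded noise confines these borderline cases to a single noise level. Let $X$ have compact support $K$, and add independent noise uniform on a ball of radius $\varepsilon$. The resulting density is positive exactly on
$$K_\varepsilon=\{x:\operatorname{dist}(x,K)<\varepsilon\}.$$
Define $\varepsilon^*(K)=\inf\{\varepsilon>0:K_\varepsilon\text{ is opaque}\}\in[0,\infty]$.

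**Corollary 6.2** *Let $K\subset\mathbb R^n$ be nonempty and compact. For $\varepsilon>\varepsilon^*(K)$, the set $K_\varepsilon$ is admissible in every frame. For $0<\varepsilon<\varepsilon^*(K)$, it is inadmissible in a nonempty open set of frames. In particular, $K_\varepsilon$ is admissible in every frame for all $\varepsilon>0$ if and only if $K$ is opaque.*

Proof. The Minkowski sum of an opaque set and a ball is opaque, since its projections are sums of convex sets. So $K_\varepsilon$ is opaque for $\varepsilon>\varepsilon^*$, and Theorem 6.1(a) applies. If $\overline{K_\varepsilon}$ is opaque, then so is $K_{\varepsilon'}$ for every $\varepsilon'>\varepsilon$, whence $\varepsilon\ge\varepsilon^*$. So Theorem 6.1(b) applies for $\varepsilon<\varepsilon^*$.

If $K$ is opaque, then $\varepsilon^*=0$. If $\varepsilon^*=0$, then each $\rho K=\bigcap_{\varepsilon>0}\rho K_\varepsilon$ is convex, so $K$ is opaque. ∎

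A sphere in $\mathbb R^3$ has threshold $0$, and a unit circle in $\mathbb R^3$ has threshold $1$. For independent sources with compact supports, the threshold is $0$ exactly when the support of each source is an interval.

Finally, information propagates across the holes of an opaque support.

**Corollary 6.3** *Let $\Omega$ be nonempty, open and opaque, and let $S\notin A$. Every $f\in\mathcal F_A$ has exactly one extension to the convex hull of $\Omega$ that decomposes according to $A$. If $f$ is of class $\mathcal R$, so is the extension.*

Proof. The set $\Omega$ and its hull have the same proper shadows, and both are open and admissible. On either set, the sums of functions of $n-1$ coordinates form the image of $\delta:D^{n-1}\to D^n$. By exactness, this image is $D^{n-1}/\delta D^{n-2}$, which depends only on the proper shadows. So restriction from the hull to $\Omega$ is injective on such sums, giving uniqueness. Any decomposition of $f$ according to $A$ defines an extension, and Theorem 5.1 gives its regularity. ∎

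## 7. DISCUSSION

In a fixed frame, the existence of optimal interaction structures on an open support is decided by the topology of its slices and their shadows. Obstructions occur in every degree from $0$ to $n-2$. For compactly supported data with uniform noise on a ball, at any level other than $\varepsilon^*$, asking for all frames at once reduces them to the simplest one. Either the whole meet theorem holds in every frame, or it fails in an open set of frames for the two antichains $\{S-1\}$ and $\{S-2\}$.

The optimal antichain still depends on the frame, and we have not addressed Lin's question of whether one frame is optimal. The frames constructed in Theorem 6.1(b) may be badly conditioned. After whitening, ICA searches only over rotations, and we do not know a simple geometric description of the supports that are admissible in every orthogonal frame.
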